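# Minimal Invariant Sets of Switched Affine Systems: Fractal Boundaries and Limits of Outer Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time switched affine system whose linear part is stable under arbitrary switching has a minimal forward invariant set, which one usually tries to enclose in a polynomial sublevel set of small volume. We show that such enclosures can improve very slowly with the degree. For every $\eta\in(0,1)$ we construct a quadratically stable system, whose dimension $n$ and finite number of modes depend on $\eta$, for which this set is the closure of its interior and has a boundary of Hausdorff dimension at least $n-\eta$. Every enclosure described by polynomial inequalities of total degree $d$ then has excess volume at least $c\,d^{-\eta}$. Hence no algebraic rate of convergence in volume holds for the whole class. For the image of the set under a planar linear output, the corresponding lower bounds already hold with two modes.

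## 1 Introduction

Switched affine systems model plants, such as power converters, that alternate among linear regimes with different operating points; see [1] for background. Given $A_i\in\mathbb R^{n\times n}$ and $b_i\in\mathbb R^n$, $i=1,\dots,M$, they are described by
$$\dot x(t)=A_{\sigma(t)}x(t)+b_{\sigma(t)},\tag{1}$$
where $\sigma$ is an arbitrary piecewise constant signal.

Della Rossa, Egidio and Jungers [2] proved that, if the linear part is uniformly asymptotically stable, all solutions converge exponentially to a minimal forward invariant compact set $\mathcal K_\infty$; see also [3]. They showed that this set is path-connected but need not be convex. They also proposed to enclose it in a small ellipsoid or in a sublevel set of a sum-of-squares (SOS) polynomial. For attractors of polynomial vector fields, related schemes converge in volume [4, 5], and algebraic rates are known for other SOS hierarchies [6]. It is thus natural to ask how regular $\partial\mathcal K_\infty$ is, and how fast the excess volume can decay with the degree.

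There are reasons to expect regularity. If the $A_i$ coincide, then $\mathcal K_\infty$ is convex. Reachable sets of smooth fully actuated systems have finite perimeter [7]. Fractal attractors are familiar when the switching instants lie on a grid [8], but arbitrary switching lets every instant slide, which tends to erase such structure.

We show that this expectation fails. For every $\eta\in(0,1)$ we construct:

- a quadratically stable system, with $n$ and $M$ depending on $\eta$, such that $\dim_H\partial\mathcal K_\infty\ge n-\eta$;
- a quadratically stable system with two modes and a planar linear output, such that the image of $\mathcal K_\infty$ has a boundary of dimension at least $2-\eta$. Projected reachable sets are studied, for example, in [9].

In both cases, enclosures of degree $d$ have excess volume at least $c\,d^{-\eta}$, however they are computed.

The closest earlier examples that we know come from nonlinear control and sub-Riemannian geometry. Reachable sets can fail to be subanalytic [10]. Bellettini and Le Donne [11] used unions of translates of a semigroup to obtain invariant sets of infinite Euclidean perimeter in a Carnot group. Kirchheim and Serra Cassano [12] found an intrinsically regular surface of Euclidean dimension $5/2$ in the Heisenberg group. In these last two examples the set is chosen by hand, whereas $\mathcal K_\infty$ is determined by finitely many matrices and vectors.

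Our starting idea, a functional that is flat along a Cantor set of inputs, is due to Kupka [13]. Lerario, Rizzi and Tiberio developed it [14] and realized it in the endpoint map of a smooth, non-analytic distribution [15]. Our model fractal combines self-similar sets in jet spaces [16] with self-affine carpets [17]. Two difficulties are specific to (1). First, a stable system forgets its initial state, so it has no clock. Second, the usual linearization by adding monomials as states confines $\mathcal K_\infty$ to a set of dimension at most $n-1$.

Section 2 recalls the facts that we need about $\mathcal K_\infty$. Section 3 states the results and builds the model fractal. Section 4 treats planar outputs, and Section 5 treats $\mathcal K_\infty$ itself. Section 6 concludes.

**Notation:** $\mathbb B(x,\varepsilon)$ is the open Euclidean ball, $\dim_H$ is Hausdorff dimension, and $\operatorname{vol}$ is Lebesgue measure. The positive constants $c,C$ and those in $O(\cdot)$ may change from line to line. They may depend on the system or set under discussion, but not on the solution, the word $\omega$, the time, or the parameters $\varepsilon,\delta,d$.

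## 2 Preliminaries

We call (1) *quadratically stable* if some $P\succ0$ satisfies $A_i^\top P+PA_i\prec0$ for all $i$. This holds whenever the $A_i$ are block triangular with the same Hurwitz diagonal blocks. Indeed, rescaling the blocks brings all the $A_i$ arbitrarily close to their common diagonal part.

**Lemma 1** (Theorem 1 and Proposition 2 in [2]). *If (1) is quadratically stable, it has a nonempty compact forward invariant set $\mathcal K_\infty$ that is contained in every other such set. Every solution satisfies $\operatorname{dist}(x(t),\mathcal K_\infty)\le Ce^{-ct}\operatorname{dist}(x(0),\mathcal K_\infty)$ for $t\ge0$.*

Our examples have the form $\dot x=A(u)x+b(u)$, where $u$ ranges over a box and $A,b$ are affine in $u$. The modes are the vertices of the box. A *bounded solution* is a solution, for a measurable input, that is defined and bounded on a half-line $(-\infty,t]$. Under quadratic stability each input has exactly one.

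**Lemma 2.** *For a quadratically stable system of this form, $\mathcal K_\infty$ is the closure of the set of values of bounded solutions.*

*Proof.* On compact time intervals, solutions for measurable inputs are limits of switched solutions [18]. The estimate of Lemma 1 therefore applies to them. Letting the initial time tend to $-\infty$ shows that bounded solutions lie in $\mathcal K_\infty$. The closure of their set of values is forward invariant, so it equals $\mathcal K_\infty$ by minimality. ∎

We also use the following elementary fact.

**(L)** A nonnegative $C$-Lipschitz function whose integral over an interval of length at least $1$ is at most $\varepsilon\le C$ is $O(\sqrt\varepsilon)$ on that interval.

## 3 Rough Sets and Outer Approximation

A set has *complexity at most $d$* if it is a Boolean combination of polynomial inequalities whose degrees sum to at most $d$. The degree-$d$ SOS enclosures of [2] are examples.

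**Theorem 1.** *For every $\eta\in(0,1)$ there exist $n$, $M$, $c>0$ and a quadratically stable system (1) such that:*

1. *$\mathcal K_\infty$ is the closure of its interior;*
2. *$\dim_H\partial\mathcal K_\infty\ge n-\eta$;*
3. *for all $d\ge1$, every set $\mathcal V\supseteq\mathcal K_\infty$ of complexity at most $d$ satisfies $\operatorname{vol}(\mathcal V\setminus\mathcal K_\infty)\ge c\,d^{-\eta}$.*

**Theorem 2.** *For every $\eta\in(0,1)$ there exist a quadratically stable system (1) with two modes and a linear map $\Pi$ from its state space to $\mathbb R^2$ such that Items 2 and 3 hold for $\Pi\mathcal K_\infty$, with $2$ in place of $n$.*

**Remark 1.** No example can have $\eta=0$ in Item 3, because unions of grid cubes approximate any compact set in volume. The theorems show that every positive exponent can fail. △

### 3.1 A Geometric Criterion

**Definition 1.** A closed set $K\subset\mathbb R^n$ is *$\eta$-rough along* a compact set $\Gamma\subseteq K$ if there is a probability measure $\mathsf P$ on $\Gamma$ such that, for all $x\in\Gamma$ and all $\varepsilon$ below a fixed threshold:

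- **(R1)** $\mathsf P(\mathbb B(x,\varepsilon))\le C\varepsilon^{n-\eta}$;
- **(R2)** $\mathbb B(x,\varepsilon)$ contains a ball of radius $c\varepsilon$ disjoint from $K$.

Roughness passes to every closed set between $\Gamma$ and $K$. It is also preserved by diffeomorphisms of a neighborhood of $\Gamma$.

**Proposition 1.** *If $K$ is $\eta$-rough with $0<\eta<1$, then $\dim_H\partial K\ge n-\eta$. Moreover, every $\mathcal V\supseteq K$ of complexity at most $d$ satisfies $\operatorname{vol}(\mathcal V\setminus K)\ge c\,d^{-\eta/(1-\eta)}$.*

*Proof.* By (R2), $\Gamma\subseteq\partial K$. The first claim follows from (R1) and the mass distribution principle [19].

By (R1), a maximal $2\varepsilon$-separated subset of $\Gamma$ gives at least $c\varepsilon^{\eta-n}$ disjoint balls of radius $\varepsilon$. We use Wongkew's theorem [20]: within a fixed ball, the $\varepsilon$-neighborhood of the zero set of a nonzero polynomial of degree at most $d$ has volume at most $C\sum_{k=1}^n(d\varepsilon)^k$. Apply it to the product of the nonzero polynomials defining $\mathcal V$. If $d\varepsilon\le1$, at most $Cd\varepsilon^{1-n}$ of our balls meet its zero set.

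Choose $\varepsilon=(c_1/d)^{1/(1-\eta)}$ with $c_1$ small. Then at least half of the balls miss the zero set. These balls lie in $\mathcal V$, since their centers do. By (R2), each contributes $c\varepsilon^n$ to $\operatorname{vol}(\mathcal V\setminus K)$, for a total of at least $c\varepsilon^\eta$. ∎

Since $\eta$ is arbitrary, Items 2 and 3 reduce to constructing rough sets.

### 3.2 The Model Set

Fix $N\ge3$. Let $J\cong\mathbb R^{N+1}$ be the space of pairs $j=(\xi,p)$, where $\xi\in\mathbb R$ and $p(s)=\sum_{i<N}p_is^i$. Define
$$\Delta(j,j')=\max\Big\{|\xi-\xi'|,\ \max_{0\le i<N}\big|(p-p')^{(i)}(\xi')/i!\big|^{1/(N-i)}\Big\}.$$
A Lipschitz curve in $J$ is *horizontal* if $\dot p(s)=\dot p_{N-1}(s-\xi)^{N-1}$ almost everywhere. We need three properties:

- **(D1)** $\Delta(j,j'')\le C(\Delta(j,j')+\Delta(j',j''))$, by Taylor's formula.
- **(D2)** $\Delta(j,j')\le C|j-j'|^{1/N}$ on bounded sets.
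- **(D3)** The endpoints of a horizontal curve of length $l$ satisfy $\Delta\le Cl$, by integrating $\dot p^{(i)}(\xi')$.

Let $\mathcal B=\{0\le\xi\le2,\ |p_i|\le3\}$. Let $C_0$ bound all $|p^{(i)}(\xi)|/i!$ on $\mathcal B$, and fix an integer $\kappa\ge4C_0+4$. Let $\ell\ge3\cdot2^N$ be a multiple of $\kappa$, and put $\rho=1/\ell$.

A *letter* is an integer vector $\alpha=(\alpha_*,\alpha_0,\dots,\alpha_{N-1})$ with $1\le\alpha_*\le\ell/\kappa$ and $1\le\alpha_i\le\ell^{N-i}/\kappa$. Put $\xi_\alpha=\kappa\rho\alpha_*$ and $p_\alpha(s)=\kappa\sum_i\rho^{N-i}\alpha_is^i$. Define on $J\times\mathbb R$
$$T_\alpha(\xi,p,W)=\Big(\xi_\alpha+\rho\xi,\ \ p_\alpha+\rho^Np\big(\tfrac{\,\cdot\,-\xi_\alpha}{\rho}\big),\ \ \rho^2\big(W+(\alpha_0\bmod\ell^2)\big)\Big).$$
These maps are contractions in the maximum norm. Their action on $J$ multiplies $\Delta$ by $\rho$ and preserves $\mathcal B$, even if $\alpha_0$ is increased by $1/2$.

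For an infinite word $\omega=\omega_1\omega_2\cdots$, let
$$x_\omega=(j_\omega,W_\omega)=\lim_{k\to\infty}T_{\omega_1}\circ\dots\circ T_{\omega_k}(0).$$
Then $W_\omega\in[0,1]$. Also $j_\omega\in J_+:=\{p(\xi)>0\}$, because $p(\xi)$ expands into a series of positive terms. Our model is the closed set
$$\mathcal R=\{(j,\zeta)\in J\times\mathbb R\ :\ \zeta\ge W_\omega+8\ell^2\Delta(j,j_\omega)^2\ \text{ for some }\omega\}.$$

Call a letter *simple* if all its entries other than $\alpha_0$ equal $1$. The maps $T_\alpha$ with simple $\alpha$ preserve a common affine plane $\mathcal H$ with coordinates $(p_0,W)$.

**Lemma 3.** *Given $\eta>0$, one can choose $N$ and $\ell$ such that:*

1. *$\mathcal R$ is $\eta$-rough along the set of $x_\omega$ with any prescribed finite prefix;*
2. *$\mathcal R\cap\mathcal H$ is $\eta$-rough in $\mathcal H$ along the set of $x_\omega$ with simple letters.*

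*Proof.* *Separation:* Let $\alpha\ne\alpha'$, allowing $\alpha_0$ to be a half-integer, and let $j,j'\in\mathcal B$. We claim that $\Delta(T_\alpha j,T_{\alpha'}j')\ge\rho$.

If $\alpha_*\ne\alpha_*'$, the first coordinates differ by at least $(\kappa-2)\rho$. Otherwise, take the largest $i$ with $\alpha_i\ne\alpha_i'$. The $i$-th Taylor coefficient in the definition of $\Delta$ is
$$\rho^{N-i}\big[\kappa(\alpha_i-\alpha_i')+(p-p')^{(i)}(\xi')/i!\big],$$
whose modulus is at least $\rho^{N-i}$. This proves the claim. Thus words that first differ at position $l$ give points with $\Delta\ge\rho^l$.

*Property (R2):* Increase the entry $\alpha_0$ of $\omega_k$ by $1/2$. This produces the point $j^*=j_\omega+(0,\frac\kappa2\rho^{Nk})$. Any word $\omega'$ first differs from the modified word at some position $l\le k$. Hence $|W_\omega-W_{\omega'}|\le\rho^{2l-2}$, and $\Delta(j,j_{\omega'})\ge\rho^l/2$ whenever $|j-j^*|\le c\rho^{Nk}$. For these $j$,
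$$W_{\omega'}+8\ell^2\Delta(j,j_{\omega'})^2\ge W_\omega+\rho^{2l-2}\ge W_\omega+\rho^{Nk}.$$
So the ball of radius $c\rho^{Nk}$ around $(j^*,W_\omega)$ misses $\mathcal R$. Its center lies in $\mathcal H$ if $x_\omega$ does.

*Property (R1):* Choose the letters independently and uniformly, and put $s_0=1-\log\kappa/\log\ell$. Reveal the digit sequences in the order $\alpha_*,\alpha_{N-1},\dots,\alpha_0$. Given the earlier sequences, $p_i$ is a constant plus $\kappa\sum_k\rho^{(N-i)k}(\omega_k)_i$. Confining $p_i$ to an interval of length $\rho^{(N-i)k}$ determines its first $k$ digits. An interval of length $\varepsilon$ therefore has conditional probability at most $C\varepsilon^{s_0}$. The same holds for $\xi$.

Take $\varepsilon=\rho^{Nk}$. Given the first $k$ digits $\alpha_0$, the variable $W$ is uniform on an interval of length $\varepsilon^{2/N}$. Hence a cube of side $\varepsilon$ has probability at most $C\varepsilon^{(N+1)s_0+1-2/N}$. For simple letters, the same argument in $\mathcal H$ gives $C\varepsilon^{s_0+1-2/N}$. Prescribing a prefix only changes $C$. It remains to choose $N$ large and then $\ell$ large. ∎

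## 4 Two Modes and a Planar Output

### 4.1 Encoding Words in a Signal

Number the letters $1,\dots,B$. There are positive integers $n_i$ such that
$$(T_\alpha x)_i=\rho^{n_i}x_i+\text{an affine function of the }x_k\text{ with }n_k<n_i.\tag{2}$$
The following construction applies to any finite family of this form.

Put $\lambda=\pi^{-1}\log\ell$, $\Lambda=\lambda\operatorname{diag}(n_i)$, and
$$\beta(t)=\sin^2t,\qquad h(y,t)=\prod_{\alpha=1}^B(y-\alpha\beta(t))^2.$$
Encode $\omega$ by the signal $y_\omega$ that equals $\omega_k\beta$ on $[-k\pi,-(k-1)\pi]$ and vanishes for $t\ge0$.

Let $L$ be an even integer and $L'=(B+1)L$. Hermite interpolation in $y/\beta$ gives forms $H_1,\dots,H_B$ of degree $L'$ such that
$$(y-\alpha'\beta)^L\ \text{ divides }\ H_\alpha(y,\beta)-\mathbf 1_{\alpha=\alpha'}\,\beta^{L'},\qquad\alpha'=0,\dots,B.\tag{3}$$
Consider the equation
$$\dot X=f(X,y,t):=-\Lambda X+\sum_\alpha H_\alpha(y,\beta(t))F_\alpha(X),\tag{4}$$
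where $(F_\alpha)_i$ is an affine function of the $X_k$ with $n_k<n_i$.

We choose $F_\alpha$ so that the flow over $[0,\pi]$ with $y=\alpha\beta$ is $T_\alpha$. To see that this is possible, treat the constant $1$ as a coordinate with $n_k=0$. The $(i,k)$ coefficient of the flow equals that of $F_\alpha$ times
$$\int_0^\pi e^{-\lambda n_i(\pi-t)-\lambda n_kt}\beta(t)^{L'}dt>0,$$
plus terms that involve only coefficients with a smaller gap $n_i-n_k$. We can therefore solve by induction on the gap.

The bounded solution $X_\omega$ of (4) for $y=y_\omega$ then satisfies
$$X_\omega(t)=e^{-\Lambda t}x_\omega,\qquad t\ge0.\tag{5}$$

**Lemma 4.** *Let $0<\delta\le1$ and $S>0$.*

1. *If $y$ is continuous and $h(y(t),t)\le C\delta^{2B}$ on a subinterval of $(-\infty,0]$, then $y=y_\omega+O(\delta)$ there for some $\omega$.*
2. *If $y=y_\omega+O(\delta)$, $|X|\le C$ and $\dot X=f(X,y,\cdot)+O(\delta^L)$ on $[t-S,t]$, then $X(t)=X_\omega(t)+O(\delta^L+e^{-\lambda S})$.*

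*Proof.* In Item 1, at each time some $\alpha\ge1$ satisfies $|y-\alpha\beta|\le C_1\delta$. Within one period, the times with $\beta>3C_1\delta$ form an interval. On it, $\alpha$ is unique and, by continuity, constant. At the other times every $\alpha$ satisfies $y-\alpha\beta=O(\delta)$.

For Item 2, (3) gives $f(X,y,\cdot)-f(X,y_\omega,\cdot)=O(\delta^L)$. The transition matrix of (4) over a time $s$ is $O(e^{-\lambda s})$, since each coordinate is driven only by strictly slower ones. Variation of constants concludes the proof. ∎

### 4.2 Removing the Time Dependence

To make (4) autonomous, we take as state a trigonometric polynomial in a phase $\theta$ and impose $(\partial_t+\partial_\theta)X=f(X,y,\theta)$. This is an ordinary differential equation for the Fourier coefficients, on which $\partial_\theta$ is skew-symmetric. Along each line $\theta=t+\text{const}$, it reduces to (4).

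*Proof of Theorem 2.* Apply Section 4.1 to the simple letters acting on $\mathcal H$. Their linear parts are diagonal, so the $F_\alpha$ are constant. Take $L=8BN$ and $\mu=\lambda/(2N)$. With one input $|u|\le2B$, consider
$$\dot y=-y+u,\qquad(\partial_t+\partial_\theta)Z=-\mu Z+h(y,\theta),\qquad(\partial_t+\partial_\theta)X=f(X,y,\theta).$$
Replace each power $y^k$, $1\le k\le L'$, by a state $y_k$ with $\dot y_k=-ky_k+kuy_{k-1}$, where $y_0=1$. This gives a two-mode affine system. It is block triangular with fixed Hurwitz diagonal blocks, so it is quadratically stable. By uniqueness, its bounded solutions satisfy $y_k=y_1^k$.

Consider a bounded solution at $t=\theta=0$, and put
$$\varepsilon=Z=\int_{-\infty}^0e^{\mu t}h(y(t),t)\,dt.$$
We claim that $X=x_\omega+O(\varepsilon^N)$ for some $\omega$. This is clear if $\varepsilon=0$ or if $\varepsilon$ is bounded below. For small $\varepsilon>0$, put $S=\log(1/\varepsilon)/(2\mu)$. Then $\int_{-S}^0h\le\varepsilon^{1/2}$, so (L) gives $h\le C\varepsilon^{1/4}$ on $[-S,0]$. Lemma 4 with $\delta=\varepsilon^{1/(8B)}$ proves the claim.

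Let $\Pi$ be the value of $X+(0,\kappa_0Z)$ at $\theta=0$. Its value $(j,\zeta)$ satisfies $\Delta(j,j_\omega)\le C\varepsilon$ and $\zeta\ge W_\omega+\kappa_0\varepsilon-C\varepsilon^N$. Since $\varepsilon$ is bounded, this point lies in $\mathcal R$ once $\kappa_0$ is large. The signal $y_\omega$ is admissible and has output $x_\omega$. By Lemmas 2 and 3, $\Pi\mathcal K_\infty$ is $\eta$-rough, and Proposition 1 applies. ∎

## 5 The Minimal Forward Invariant Set

A rough projection does not suffice for Theorem 1: we need $\mathcal K_\infty$ to contain open pieces of the fibers above the fractal. We will read $x_\omega$, store it in a register, and then move all the other coordinates freely.

### 5.1 From Polynomial to Affine Systems

A system $\dot x=-Dx+P(x,u)$, with $u$ in a box, is *graded* if:

- $D=\operatorname{diag}(w)+\Omega$, where all $w_i>0$ and $\Omega$ is skew-symmetric and commutes with $\operatorname{diag}(w)$;
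- $P$ is affine in $u$, and $P_i(\cdot,u)$ is a polynomial of weighted degree less than $w_i$, where $x_k$ has weight $w_k$.

By induction on the weights, each input has a unique bounded solution, and these solutions are uniformly bounded and Lipschitz. The *input fields* are the coefficients of the components of $u$.

**Lemma 5.** *For every graded system there are a quadratically stable affine system, with inputs $(u,u')$, and polynomial coordinates $(x,x')$ on its state space, with polynomial inverse, such that:*

1. *$x$ obeys the graded system with input $u$;*
2. *the input fields of $u'$ span the $x'$-directions at every point.*

*Proof.* Let $\mathcal P$ be the finite-dimensional space of polynomial maps $\psi$ such that $\psi_i$ has weighted degree less than $w_i$. Each $\psi_i$ involves only variables of smaller weight. Hence $\psi$ has a unique fixed point, which is polynomial in $\psi$. Our coordinates are this fixed point and the non-constant coefficients $x'$ of $\psi$.

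Write $\phi(x)=x-\psi(x)$, and define the dynamics on $\mathcal P$ by
$$\dot\phi=-D\phi-\nabla\phi\,\big(-Dx+P(x,u)\big)+\sum u'_{ikI}\,x^I\phi_k\,\mathbf e_i.\tag{6}$$
Here $|u'_{ikI}|\le1$, and the sum runs over the triples for which $x^Ix_k$ has weighted degree less than $w_i$. The right-hand side lies in $\mathcal P$, is affine in $\psi$, and is affine in $(u,u')$. Differentiating $\phi(t,x(t))=0$ gives $\nabla\phi\,(\dot x+Dx-P)=0$. Since $\nabla\phi$ is unipotent, Item 1 follows.

Give $x^I\mathbf e_i$ the grade $w_i-I\cdot w>0$. The operator $\psi\mapsto-D\psi+\nabla\psi\,Dx$ preserves grades. On grade $s$ it equals $-s$ plus the generator of the bounded group $\psi\mapsto e^{-\Omega t}\psi(e^{\Omega t}\cdot)$, so it is Hurwitz. All the other linear terms in (6) strictly raise the grade. This proves quadratic stability.

Finally, the $x'$-directions are the elements of $\mathcal P$ that vanish at the fixed point. Repeatedly substituting $x_k=\phi_k+\psi_k$ writes any element of $\mathcal P$ as a constant plus a combination of the fields $x^I\phi_k\mathbf e_i$ in (6). The constant is its value at the fixed point, which proves Item 2. ∎

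### 5.2 Reading a Word without a Clock

The output of Section 4 is correct only at one instant. We now make it available at all later times, as a ratio $R/G$. A function $E$ measures deviations from the intended behavior, and a coordinate $g$ provides a unit of scale.

**Lemma 6.** *Let $r$ be a polynomial map on $J\times\mathbb R$, and put $r_\omega=r(x_\omega)$. There is a graded system with a coordinate $g$ of weight $\nu$, and polynomial functions $G,R,E$ of weighted degree less than $\nu$, with the following properties.*

1. *For each $\omega$ there is a bounded solution such that, for $t>0$,*
$$E=0,\qquad G>0,\qquad R=Gr_\omega,\qquad e^{\nu t}g=g_\omega>0,$$
*and $\int_0^\infty e^{\nu t}G\,dt=\infty$. Its input on $[-k\pi,\infty)$ depends only on $\omega_1,\dots,\omega_k$.*
2. *Along every bounded solution, $G,E\ge0$. For each $t$ there is $\omega$ such that, for all $s\le t$,*
$$|R(s)-G(s)r_\omega|+G(s)\,|e^{\nu(s-t)}g(s)-g(t)|\le Ce^{\nu(t-s)/2}E(t)^N.\tag{7}$$

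*Proof.* *Construction:* Add to the maps $T_\alpha$ a coordinate $x_0\mapsto\rho x_0+1-\rho$. It has $n_0=1$ and equals $1$ at every $x_\omega$. Apply Section 4.1 with $L=64BN$. Take $0<\mu<\min(1,\lambda/L')$ and $\mu'=(2B+4)\mu$. With $a\in\mathbb C$ and $\chi=(|a|^2-1)^L$, consider
$$\begin{aligned}
&\dot y=-\mu y+u_y,\qquad\dot a=-\mu a+u_a,\qquad\dot g=-\nu g+y^L+\chi u_g,\\
&(\partial_t+\partial_\theta)\gamma=-(2B+1)\mu\gamma+h(y,\theta)+u_\gamma(\theta),\\
&(\partial_t+\partial_\theta)Z=-\mu'Z+\gamma y^2+|a^2-e^{2\mathrm i\theta}|^2+u_Z(\theta),\\
&(\partial_t+\partial_\theta)X=f(X,y,\theta)+\chi u_X(\theta).
\end{aligned}\tag{8}$$
Here $\gamma$, $Z$ and $X_i$ are trigonometric polynomials in $2\theta$ of degrees at most $2B$, $2B$ and $n_iL'$. Their inputs lie in the same spaces. The inputs $u_\gamma,u_Z$ have coefficients in $[0,1]$ in a basis of nonnegative trigonometric polynomials. All other input coefficients lie in $[-2B,2B]$.

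Put $\vartheta=\arg a$ and $\tilde r(X)=X_0^{2k_1}r\big((X_i/X_0^{n_i})_{i\ne0}\big)$. Define
$$\begin{aligned}
G&=|a|^{2k_2}\gamma(\vartheta)^LX_0(\vartheta)^{2k_1},\\
R&=|a|^{2k_2}\gamma(\vartheta)^L\,\tilde r(X(\vartheta)),\\
E&=|a|^{2k_2}Z(\vartheta)+(|a|^2-1)^2.
\end{aligned}$$
These are polynomials in the state if $k_1\ge1$ and then $k_2$ are large enough. Choose $\nu$ greater than their weighted degrees, so that $\nu>2k_1\lambda$. Then (8) is graded, and
$$\lambda\ge16N\mu',\qquad\nu\ge32N\mu'.\tag{9}$$
Along bounded solutions $\gamma,Z\ge0$, and hence $G,E\ge0$.

*Item 1:* Steer $y=y_\omega$ and $a=e^{\mathrm it}$, with all other inputs zero. On the line $\theta=t$, the function $\gamma$ vanishes for $t\le0$, is positive for $t>0$, and is bounded below by a positive constant for $t\ge1$. Thus $Z=0$ on this line. The claims follow from (5) and $\nu>2k_1\lambda$.

*Item 2, recognizing the word:* Take $t=0$. It suffices to prove (7) with $E(0)$ replaced by any small positive $\varepsilon\ge E(0)$. Indeed, the left-hand side is bounded, and the case $E(0)=0$ then follows by compactness of the set of words.

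We have $Z(0,\vartheta(0))\le2\varepsilon$. Put
$$S=\frac{\log(1/\varepsilon)}{8\mu'},\qquad\delta=\varepsilon^{1/(64B)}.$$
In this step, evaluate $\gamma,h,\beta$ on the line $\theta=\vartheta(0)+s$. The integral of $\gamma y^2+|a^2-e^{2\mathrm i\theta}|^2$ over $[-S,0]$ is at most $2\varepsilon^{7/8}$. By (L), the integrand is $O(\varepsilon^{7/16})$. For $-S\le s'\le s\le0$ we also have $\gamma(s')\le\varepsilon^{-1/8}\gamma(s)$, so
$$\gamma(s')\,y(s)^2\le C\varepsilon^{1/4}.$$

Let $s_*$ be the last time in $[-S,0]$ at which $|y|\ge\varepsilon^{1/16}$. On $[-S,s_*]$ we get $\gamma\le C\varepsilon^{1/8}$. Since $\gamma(s)\ge c\int_{s-1}^sh$, fact (L) gives $h\le C\varepsilon^{1/16}=C\delta^{4B}$ there. Choose a time $t_0$ at which $\beta=0$, as follows.

- If $s_*$ does not exist, take $t_0<-S$.
- If $s_*=0$, take the first such $t_0\ge0$.
- If $s_*<0$, then $|y(s_*)|=\varepsilon^{1/16}\le\delta^2$, and the bound on $h$ gives $\beta\le C\delta^2$ at $s_*$. Take $t_0=s_*+O(\delta)$.

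In each case, Item 1 of Lemma 4 and the bound on $a$ provide a word $\omega$ such that, on $[-S,0]$,
$$y(s)=y_\omega(s-t_0)+O(\delta),\qquad\chi=O(\delta^L),\qquad\vartheta(s)\equiv s-t_0+\varphi(s)\pmod\pi,\tag{10}$$
with $\varphi(s)=O(\delta)$. Moreover, $\gamma(s)=O(\delta)$ at those times with $s\le t_0$.

*Item 2, proving the estimate:* If $s<-S/2$, then $e^{-\nu s/2}\ge\varepsilon^{-N}$ by (9), so (7) is immediate. Fix $s\in[-S/2,0]$.

If $s-t_0\le|\varphi(s)|$, Lipschitz continuity gives $\gamma(s,\vartheta(s))=O(\delta)$. Then $G(s)$ and $R(s)$ are $O(\delta^L)=O(\varepsilon^N)$, as required.

Otherwise, follow the line $\theta=s'-t_0+\varphi(s)$ for $s'\in[s-S/2,s]$. On it, $y(s')=y_\omega(\theta)+O(\delta)$ by (10). Item 2 of Lemma 4, together with (5) and (9), gives
$$X(s,\vartheta(s))=e^{-\Lambda(s-t_0+\varphi(s))}x_\omega+O(\varepsilon^N).$$
The polynomial $\tilde r(X)-X_0^{2k_1}r_\omega$ vanishes at $e^{-\Lambda\theta}x_\omega$ for every $\theta$. Hence $R(s)-G(s)r_\omega=O(\varepsilon^N)$. Finally, $y=O(\delta)$ on $[s,0]$, so the equation for $g$ gives $e^{\nu s}g(s)-g(0)=O(\varepsilon^N)$. ∎

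### 5.3 Storing the Word

We design the register so that late errors move it only along horizontal curves. Put $m_k=2N+1-k$, and define $\Phi:J\to\mathbb R^{N+1}$ by
$$\Phi_0=\xi,\qquad\Phi_{k+1}=p(\xi)\,\partial_\xi\Phi_k+m_k\Phi_k.$$
By induction, $\Phi_{k+1}$ equals $p(\xi)^kp^{(k)}(\xi)$ plus a polynomial in $\xi$ and the lower derivatives of $p$ at $\xi$. Thus $\Phi$ is a diffeomorphism from $J_+$ onto an open set.

Suppose that a curve $\hat q=\Phi(j)$, with $j\in J_+$, satisfies
$$\dot{\hat q}_k=\varsigma\,(\hat q_{k+1}-m_k\hat q_k),\qquad0\le k<N,\tag{11}$$
for a scalar function $\varsigma$. Then $j$ is horizontal. Indeed, $k=0$ gives $\dot\xi=\varsigma p(\xi)$. The other equations become $\partial_p\Phi_k[\dot p]=0$, which successively give $\dot p^{(i)}(\xi)=0$ for $i\le N-2$.

For $j\in J$, let $U_j$ be the unique polynomial of degree at most $2N+1$ that is divisible by $s^{N+1}$ and satisfies $U_j^{(k)}(1)=\Phi_k(j)$ for $0\le k\le N$. Define the polynomial map $r=(r_0,\dots,r_N,r_*)$ by
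$$U_j^{(N+1)}(s)=\sum_{i=0}^Nr_i(j)\,s^{N-i},\qquad r_*(j,W)=W.$$
Apply Lemma 6 to this map. Append an input $v\in[0,1]$ and the register
$$\begin{aligned}
\dot\tau&=-\nu\tau+vG,\\
\dot q_k&=-m_k\nu q_k+vGq_{k+1},\qquad0\le k<N,\\
\dot q_N&=-m_N\nu q_N+v\textstyle\sum_{i=0}^NR_i\,g^i\tau^{N-i},\\
\dot z&=-3\nu z+v\big[3\tau^2R_*+\kappa_1G(3\tau^2-4g\tau+g^2)+\kappa_2E\big],
\end{aligned}\tag{12}$$
where $\kappa_1,\kappa_2\ge1$. The combined system is graded. For $\tau>0$, put
$$\hat q_k=q_k/\tau^{m_k},\qquad\zeta=z/\tau^3.$$
These quantities are constant while $v=0$, and $\hat q$ always satisfies (11) with $\varsigma=vG/\tau$.

To integrate (12), let a bar denote multiplication of a coordinate of weight $w$ by $e^{wt}$, and put $d\mathfrak m=e^{\nu t}v\,dt$. Then $d\bar\tau=G\,d\mathfrak m$ and $d\bar q_k=\bar q_{k+1}\,d\bar\tau$. If $R=Gr_\omega$, $\bar g=g_*$ and $E=0$ whenever $v>0$, we obtain
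$$\bar q_k=g_*^{m_k}\,U_{j_\omega}^{(k)}(\bar\tau/g_*),\qquad\bar z=W_\omega\bar\tau^3+\kappa_1\bar\tau(\bar\tau-g_*)^2.\tag{13}$$
Both right-hand sides are polynomials in $(\bar\tau,g_*)$. Stopping at $\bar\tau=g_*>0$ stores $(\hat q,\zeta)=(\Phi(j_\omega),W_\omega)$. The next lemma shows that no input can produce a point below the model set.

**Lemma 7.** *For each $\tau_0>0$ there are $\kappa_1,\kappa_2$ such that the following holds. If a bounded solution satisfies $\tau\ge\tau_0$ and $\zeta\le2$ at some time, then at that time $\hat q=\Phi(j)$ with $j\in J_+$ and $(j,\zeta)\in\mathcal R$.*

*Proof.* Take the time to be $0$, and write $\tau=\tau(0)$. Only $z$ depends on $\kappa_1,\kappa_2$, so the constants below are independent of them. Put
$$\mathcal C=\int_{-\infty}^0e^{2\nu t}E\,d\mathfrak m.$$
Since $\kappa_2\mathcal C-C\kappa_1\le z(0)\le C$, we have $\mathcal C\le C\kappa_1/\kappa_2$. We will take $\kappa_2/\kappa_1$ large. Fix $\varepsilon>\sqrt{\mathcal C}$, close enough to $\sqrt{\mathcal C}$ that it is small and that
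$$\zeta_\varepsilon:=\zeta+\kappa_2(\varepsilon^2-\mathcal C)/\tau^3\le3.$$

*A reference time:* The total mass of $\mathfrak m$ is at least $c\tau_0$, and $\mathfrak m(-\infty,s]\le e^{\nu s}/\nu$. Hence some $s_1\ge-C$ satisfies $\mathfrak m[s_1,0]=\varepsilon$. There is then $t_*\in[s_1,0]$ with $E(t_*)\le C\varepsilon$. Let $\omega$ be given by (7) at $t_*$, and put
$$g_*=\bar g(t_*),\qquad\mathcal E=|R-Gr_\omega|+G|\bar g-g_*|,\qquad\mathcal I(t)=\int_{-\infty}^t\mathcal E\,d\mathfrak m.$$
Integrating (7) gives $\mathcal I(t_*)\le C\varepsilon^N$.

For $t\in[t_*,0]$, let $\omega'$ be given by (7) at $t$. Integrate both instances of (7) over $(-\infty,t_*]$ and use the triangle inequality. This gives
$$\bar\tau(t_*)\big(|r_\omega-r_{\omega'}|+|g_*-\bar g(t)|\big)\le C\big(\varepsilon^N+E(t)^N\big).$$
Since $\bar\tau(t_*)=\tau-O(\varepsilon)\ge\tau_0/2$, applying (7) with $s=t$ yields $\mathcal E(t)\le C(\varepsilon^N+E(t))$. Therefore $\mathcal I(0)\le C\varepsilon^2$.

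*The value of $\zeta$:* Integrating (12), the first identity in (13) holds at each $t\le0$ with error $O(\mathcal I(t))$. Likewise,
$$z(0)=W_\omega\tau^3+\kappa_1\tau(\tau-g_*)^2+\kappa_2\mathcal C+O(\kappa_1\mathcal I(0)).$$
Put $\varrho=\big((1-g_*/\tau)^2+\varepsilon^2\big)^{1/2}$. For $\kappa_2/\kappa_1$ large, we get
$$\zeta_\varepsilon\ge W_\omega+\kappa_1\varrho^2.\tag{14}$$
In particular, $\varrho^2\le3/\kappa_1$ is small when $\kappa_1$ is large.

*The value of $\hat q$:* We go from $\Phi(j_\omega)$ to $\hat q(0)$ in three moves.

1. Follow $s\mapsto(U_{j_\omega}^{(k)}(s)/s^{m_k})_k$ from $s=1$ to $s=\bar\tau(t_*)/g_*=1+O(\varrho)$. This curve satisfies (11) with $\varsigma=1/s$ and has length $O(\varrho)$.
2. Jump to $\hat q(t_*)$. The jump has size $O(\mathcal I(t_*))=O(\varepsilon^N)$.
3. Follow $\hat q$ from $t_*$ to $0$. This curve satisfies (11) and has length $O(\mathfrak m[t_*,0])=O(\varepsilon)$.

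For large $\kappa_1$, all three moves take place in a fixed compact subset of $\Phi(J_+)$. By (D1)–(D3), $\hat q(0)=\Phi(j)$ with $\Delta(j,j_\omega)\le C\varrho$. If $\kappa_1\ge8\ell^2C^2$, then (14) gives $(j,\zeta_\varepsilon)\in\mathcal R$. Let $\varepsilon\downarrow\sqrt{\mathcal C}$ and use that $\mathcal R$ is closed. ∎

### 5.4 Filling the Remaining Directions

*Proof of Theorem 1.* For each $\omega$, take the solution in Item 1 of Lemma 6. Let $t_\omega$ be the unique time with $\int_0^{t_\omega}e^{\nu t}G\,dt=g_\omega$, and set $v=\mathbf 1_{[0,t_\omega]}$. By (13), at time $t_\omega$ we have $\tau>0$ and $(\hat q,\zeta)=(\Phi(j_\omega),W_\omega)$.

Fix a word $\omega^0$, and let $\tau_0$ be half of the corresponding value of $\tau$. This value does not depend on $\kappa_1,\kappa_2$, which we now choose by Lemma 7. Our system is the affine system that Lemma 5 associates with (8) and (12). Let $n$ be its dimension.

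*Outer bound:* On the open set $\{\tau>\tau_0,\ \zeta<2,\ \hat q\in\Phi(J_+)\}$, use the coordinates $(j,\zeta,Y)$. Here $j=\Phi^{-1}(\hat q)\in J_+$, and $Y$ consists of $\tau$, the state of (8), and $x'$. By Lemmas 2, 5 and 7, the part of $\mathcal K_\infty$ in this chart lies in $\mathcal R\times\mathbb R^{n-N-2}$.

*Inner bound:* Let $\psi_\omega\in\mathcal K_\infty$ be the state reached at $t_\omega$ with $u'=0$. Words with a long common prefix give the same input to (8) from a very early time onward. By stability and the positivity of $G$, both $t_\omega$ and $\psi_\omega$ are continuous in $\omega$.

From $\psi_{\omega^0}$, keep $v=0$. Then $(j,\zeta)$ is constant and $\dot\tau=-\nu\tau$. First apply the zero input for a short time, which makes $|a|<1$ and hence $\chi\ne0$. By (8) and Lemma 5, the input fields other than that of $v$ now span all directions in which $(\tau,q,z)$ is constant.

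Next, hold these other inputs at a constant value $\mathbf u$, interior to their box, for a short time $t>0$. The derivative of the endpoint with respect to $\mathbf u$ is $t$ times the matrix of input fields, plus $O(t^2)$. Since $\dot\tau\ne0$, the map $(t,\mathbf u)\mapsto Y$ is a submersion there.

By the implicit function theorem, every value of $Y$ in some closed ball $\mathcal O$ is reached in this way from every starting point near $\psi_{\omega^0}$. Hence
$$\Gamma\times\mathcal O\subseteq\mathcal K_\infty,$$
where $\Gamma$ consists of the $x_\omega$ whose words share a sufficiently long prefix with $\omega^0$.

By Lemma 3, $\mathcal R\times\mathbb R^{n-N-2}$ is $\eta$-rough along $\Gamma\times\mathcal O$: take the product of $\mathsf P$ with normalized Lebesgue measure on $\mathcal O$. The two bounds show that $\mathcal K_\infty$ is $\eta$-rough too. Running the construction with $\eta/2$, Proposition 1 gives Items 2 and 3.

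*Interior:* Let $\mathcal L$ be the span, over the rational functions, of the Lie algebra generated by the modes. It is closed under brackets and contains all input fields. It therefore contains the coordinate fields of (8) and of $x'$, and hence the field $V$ multiplying $v$ in (12).

Differentiating $V$ with respect to the constant Fourier coefficient of $Z$ shows that $\partial_z\in\mathcal L$. Differentiating with respect to $g$ then shows that $\partial_{q_N}\in\mathcal L$. Here we use $R_1\not\equiv0$, which holds because $(r_0,\dots,r_N)$ is an invertible linear image of $\Phi$. Consequently $\partial_\tau+\sum_{k<N}q_{k+1}\partial_{q_k}\in\mathcal L$, and its iterated brackets with $\partial_{q_N}$ give every $\partial_{q_k}$.

The Lie algebra thus has full rank outside a proper algebraic set. Since $\dim_H\mathcal K_\infty>n-1$, it has full rank at some point of $\mathcal K_\infty$. Krener's theorem [21] states that the set reachable from a point of full rank has nonempty interior. So $\mathcal K_\infty$ has nonempty interior. The closure of that interior is compact and forward invariant, and minimality gives Item 1. ∎

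**Remark 2.** The matrices of this example share their block-diagonal part. In suitable coordinates they are therefore arbitrarily close to a single Hurwitz matrix, although equal matrices always give a convex $\mathcal K_\infty$. △

## 6 Conclusion

Quadratic stability does not prevent the minimal forward invariant set of a switched affine system from having a boundary of almost full dimension. As a consequence, neither the SOS method of [2] nor any other semialgebraic enclosure has an algebraic rate in volume that is valid for all such systems. For planar outputs, this already holds with two modes.

The examples are specially designed, and their state dimensions are very large. We do not know the least $n$ for which $\dim_H\partial\mathcal K_\infty>n-1$ can occur, whether two modes suffice in Theorem 1, or whether the phenomenon can persist under perturbations of the data.
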